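# A dichotomy for parametric verification of adaptive timeouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for partial synchrony cope with unknown time bounds by raising their timeouts. Their verification is therefore parametric in time and involves unbounded timeout values. We study this problem for finite-state systems with any number of timers, where successive increases give a timer the timeouts $f(n), f(n+1),\dots$. Timeouts never decrease, increases are tied to expiries, and clock speeds are subject to an unknown bound, like process speeds.

We prove a dichotomy for all nondecreasing $f$ that satisfy $f(n+1)\le cf(n)$ and $f(cn)\ge 2f(n)$ for some constant $c$. If $f(2n)=O(f(n))$, as for the additive rule of Chandra and Toueg, then checking an LTL property for all time bounds, stabilization times, and initial timeouts is PSPACE-complete. In this case time can be replaced exactly by a fairness condition, and the time bounds have a cutoff. For every other $f$ in the class, including exponential back-off, the problem is $\Pi^1_1$-hard. It is also $\Pi^1_1$-hard for additive back-off if timeouts can be reset, or if the time bound is fixed to a constant that is at least 3.

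**Keywords:** partial synchrony, adaptive timeouts, liveness, cutoffs, decidability.

## 1. Introduction

Many fault-tolerant distributed algorithms owe their liveness to timeouts. Under partial synchrony [13], message delays are bounded by $\Delta$ and relative process speeds by $\Phi$, at least after a Global Stabilization Time (GST). An algorithm that is not told these bounds raises a timeout whenever it proves too short. The Chandra and Toueg failure detector [11] and Tendermint [9] add a constant, whereas PBFT [10] doubles the timeout.

Tran, Konnov, and Widder [19] verified the Chandra and Toueg detector for all $\Delta$, all $\Phi$, and any number of processes. They removed the number of processes with a cutoff. They handled the time parameters with hand-made inductive invariants, assuming that the bounds hold from the start. They left arbitrary GST open, and conjectured that their method carries over to other algorithms.

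Behind this conjecture lies a basic question: can correctness for all time bounds be decided at all? The general theory is discouraging. Reachability in parametric timed automata is undecidable with two clocks and two parameters [18], and there the timeouts do not even change. We show that the answer depends on the rule by which timeouts are raised.

**Contributions.** We work with *timer systems*. Their timeouts never decrease, their increases are tied to expiries, and their clocks run at speeds that are known only up to the unknown bound. Timeouts follow a *back-off function* $f$, which satisfies the two growth conditions in the abstract. We call $f$ *moderate* if $f(2n)=O(f(n))$.

1. For moderate $f$, we show that partial synchrony is equivalent, for verification, to a time-free fairness condition that we call *patience*. This holds even with unbounded message buffers.
2. For moderate $f$ and finite timer systems, we show that verification for all time bounds, all GST, and all initial timeouts is PSPACE-complete. The time bounds have an exponential cutoff.
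3. For every back-off function that is not moderate, we show that the same problem is $\Pi^1_1$-hard. Hence no method based on arithmetic invariants is complete for it.
4. We show that two assumptions of the decidable case are needed. For every back-off function, the problem becomes $\Pi^1_1$-hard if timeouts can be reset, or if the time bound is a sufficiently large fixed constant.
5. For moderate $f$, point-to-point algorithms with finite buffers, and pairwise properties, we combine our procedure with the cutoff argument of [19]. This decides correctness for all numbers of processes and all time parameters at once.

**Structure.** Section 2 explains the difficulties, and Section 3 defines the model. The results are stated in Section 4. Section 5 proves the decidable case, and Section 6 the undecidable cases. Section 7 treats an arbitrary number of processes. Related work is discussed in Section 8.

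## 2. Challenges in verification of adaptive timeouts

In the detector of [11], a sender emits heartbeats periodically, and a receiver keeps one timer for it. Every heartbeat restarts the timer. When the timer expires, the receiver suspects the sender. If a heartbeat arrives afterwards, the receiver withdraws the suspicion and adds 1 to the timeout. The timeout for a correct sender eventually stops expiring.

It is tempting to turn this into a general rule, and to assume that growing timers eventually never expire. The following challenges show why more is needed.

1. A timer can grow and expire forever, for instance while its owner keeps retrying a crashed peer.
2. Some timers stop growing, and these may remain too short forever.
3. Growing timers can race against each other, and the possible outcomes depend on their unbounded values.

For an example of the last point, consider a process that repeats the following round. It increases a timer $x$ once and a timer $x'$ twice. Then it starts both, and it continues only if $x'$ expires first. With bounded clock speeds, the process can continue forever exactly when $f(2n)/f(n)$ is bounded. Our main theorem says that this small example marks the boundary of decidability.

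## 3. Model of Computation

### 3.1. Back-off Functions

**Definition 3.1.** A *back-off function* is a nondecreasing function $f$ from the positive integers to the positive integers such that, for some integer $c\ge3$ and all $n$:

- **(F1)** $f(n+1)\le c\,f(n)$;
- **(F2)** $f(cn)\ge 2f(n)$.

It is *moderate* if $\sup_n f(2n)/f(n)<\infty$.

Nonconstant polynomials with nonnegative integer coefficients are moderate back-off functions. The functions $2^n$ and $\lceil n^{\ln n}\rceil$ are back-off functions that are not moderate. Iterating (F2) gives, for every $A\ge1$,

$$f(m)\le A\,f(n)\ \Longrightarrow\ m\le c^{\lfloor\log_2A\rfloor+1}\,n. \tag{1}$$

### 3.2. Timer Systems

**Definition 3.2.** A *timer system* $\mathcal S$ is a countable directed multigraph of states and transitions, with an initial state, a finite set of *obligations*, and a finite set $X$ of *timers*. Each transition *serves* some obligations and *restarts* some timers. It may in addition *expire* or *increase* any of the timers that it restarts, or do both. Some transitions are *accepting*. We require:

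- **(INC)** If a cycle increases some timer, then there is a timer that this cycle both increases and expires.

Cycles are nonempty and need not be simple. Condition (INC) holds, in particular, if every timer must expire between any two of its own increases.

A *path* is an infinite sequence $e_1e_2\dots$ of consecutive transitions from the initial state. It is *accepting* if it takes accepting transitions infinitely often. It is *fair* if it uses finitely many distinct transitions, serves every obligation infinitely often, and restarts every timer infinitely often.

By convention, position 0 serves all obligations and restarts all timers. A *period* of a timer $x$ is a pair $(i,j)$ of consecutive positions at which $x$ is restarted. The period is *full* if $e_j$ expires $x$.

### 3.3. Time Constraints

**Definition 3.3.** A *run* is a fair path together with integer time stamps $0=t_0<t_1<\dots$ and an initial *level* $n_x(0)\ge1$ for each timer. The level $n_x(i)$ is $n_x(0)$ plus the number of increases of $x$ in $e_1\dots e_i$. The *timeout* of $x$ at position $i$ is $f(n_x(i))$. For an integer $B\ge1$, the run is *$B$-timely* if:

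- **(T1)** $t_{i+1}-t_i\le B$ for all $i$, and consecutive services of each obligation are at most $B$ time units apart;
- **(T2)** every period $(i,j)$ of a timer $x$ satisfies $t_j-t_i\le B\,f(n_x(i))$;
- **(T3)** every full period $(i,j)$ of a timer $x$ satisfies $t_j-t_i\ge f(n_x(i))$.

A run is *timely* if it is $B$-timely for some $B$. A *counterexample* is a timely run whose path is accepting. The system is *correct under $f$* if it has no counterexample.

Since all bounds are quantified over, the single number $B$ stands for both $\Delta$ and $\Phi$.

**Remark 3.4 (GST).** Suppose that (T1)–(T3) are required only of intervals that begin after some stabilization time. Then only finitely many intervals are exempt. Multiplying all time stamps by a large constant repairs (T3), and enlarging $B$ repairs (T1) and (T2). The path is unchanged. Hence correctness under $f$ is the same as correctness for all GST.

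**Remark 3.5 (Clocks).** Constraints (T2) and (T3) describe a timer whose clock ticks at most once per time unit and at least once per $B$ time units. Processes observe expiries, but not ticks. Counting one's own steps, as in [13, 19], is one possible behavior of such a clock. So correctness in our sense implies correctness with step-counted timeouts. We do not claim the converse.

### 3.4. Modeling Distributed Algorithms

Consider finitely many finite-state processes that may crash. They exchange messages from a finite alphabet through unordered buffers, and their timers obey (INC). Messages to crashed processes are dropped, and the timers of crashed processes are stopped.

A state records the local states, the buffers, and which timers are running. A transition is a global step in which any set of processes moves. It restarts a timer if it arms, stops, or expires it, or if the timer is not running. There are two kinds of obligations.

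- Each process has one obligation. It is served when the process takes a step or has crashed.
- Each buffer has one obligation for each message $m$. It is served when a copy of $m$ is delivered, or when the buffer holds no copy of $m$ before the step.

This captures bounded delays even if buffers have no size limit. In an execution with bounded delays the buffers stay bounded, so finitely many transitions are used. Conversely, suppose that a $B$-timely run never has more than $s$ messages in a buffer. If older copies of a message are delivered first, all delays are at most $sB$.

To check an LTL formula, we take the product with a Büchi automaton for its negation [20]. The product is again a timer system. It is correct under $f$ if and only if all timely runs of the algorithm satisfy the formula.

## 4. Results in the Case of Unknown Time Bounds

We first define the condition that replaces time.

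**Definition 4.1 (Patience).** Let $U\subseteq X$. A *$U$-stall* is a cycle that serves every obligation, restarts every timer outside $U$, increases no timer, and expires no timer in $U$. A period $(i,j)$ *contains* a stall if the stall is a contiguous factor of $e_{i+1}\dots e_{j-1}$.

Given a fair path, let $U$ be the set of timers that it increases infinitely often. The path is *patient* if all but finitely many full periods of timers in $U$ contain a $U$-stall.

Informally, a growing timer eventually expires only after the system has shown that it could go on fairly, forever, without any growing timer expiring. The definition mentions neither time nor $f$.

**Theorem 4.2 (Time elimination).** *Let $f$ be a moderate back-off function. A timer system, finite or not, has a counterexample under $f$ if and only if it has a patient accepting path.*

Let $\mathrm{Verify}(f)$ be the problem of deciding whether a finite timer system is correct under $f$. States and transitions are bit strings, and the system is described by Boolean circuits of total size $|\mathcal S|$. Compositions of processes with finite buffers, and their products with LTL automata, have descriptions of polynomial size.

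**Theorem 4.3 (Dichotomy).** *Let $f$ be a back-off function.*

1. *If $f$ is moderate, then $\mathrm{Verify}(f)$ is PSPACE-complete. Moreover, there is a cutoff $B_0=2^{\mathrm{poly}(|\mathcal S|)}$: if $\mathcal S$ has a counterexample, then it has a $B_0$-timely one with all initial levels equal to 1.*
2. *If $f$ is not moderate, then $\mathrm{Verify}(f)$ is $\Pi^1_1$-hard, and it is $\Pi^1_1$-complete if $f$ is computable. Hardness holds with no obligations and a fixed number of timers, each increased only when it expires.*

**Theorem 4.4.** *Let $f$ be any back-off function, with constant $c$. Each of the following variants of $\mathrm{Verify}(f)$ is $\Pi^1_1$-hard.*

1. *Only $B$-timely runs are considered, for a fixed $B\ge c$.*
2. *Transitions may also reset the level of a timer to 1.*

For additive back-off $f(n)=n$ we can take $c=3$. Thus correctness for all bounds is decidable, while correctness for the single bound $B=3$ is not.

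The proofs rest on the following lemmas.

- Lemma 5.1 shows that timely runs are patient, for every $f$.
- Lemma 5.2 extracts a lasso from a patient path.
- Lemma 5.3 stretches this lasso into a timely run when $f$ is moderate.
- Lemmas 6.2 and 6.3 show that when $f$ is not moderate, a system can force levels to be squared repeatedly, up to constant factors.
- Lemmas 6.4 and 6.5 turn repeated squaring into counters that are eventually exact.

We note two consequences.

**Corollary 4.5.** *A timer system that is correct under $f(n)=n$ is correct under every back-off function.*

*Proof.* A counterexample under any back-off function is patient by Lemma 5.1. Apply Theorem 4.2 with $f(n)=n$. ∎

**Corollary 4.6.** *Let $f$ be a back-off function that is not moderate. No proof method is sound and complete for correctness of finite timer systems under $f$ if its proofs are finite objects checked by an algorithm, even one with an oracle for first-order arithmetic.*

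*Proof.* The systems that have a proof form a $\Delta^1_1$ set, and no such set is $\Pi^1_1$-hard [16]. ∎

**Example 4.7.** Consider a timely run of the detector from Section 2 in which neither process crashes. A stall on this run includes a step of the sender. Being a cycle, it includes the sending of a heartbeat, and therefore also a delivery. A delivery restarts the timer, so no period contains a stall.

If the timer were increased infinitely often, it would have infinitely many full periods, contradicting Lemma 5.1. Every suspicion ends with an increase, so eventually the sender is never suspected. This recovers Eventual Strong Accuracy for all $\Delta$, $\Phi$, and GST without any arithmetic.

## 5. Detailed Proofs for Moderate Back-off

### 5.1. From Timely Runs to Patient Paths

**Lemma 5.1.** *For every back-off function, the path of a timely run is patient.*

*Proof.* Let the run be $B$-timely and visit $s$ distinct states. Let $U$ be the set of timers that it increases infinitely often. The timeouts of the other timers are bounded by some integer $V\ge1$. Put $W=BV$.

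Time stamps are strictly increasing integers. So by (T1) and (T2), any $W$ consecutive transitions serve every obligation and restart every timer outside $U$.

Consider a factor of $sW$ transitions that lies after the last increase of any timer outside $U$, and that expires no timer in $U$. Cut it into $s$ groups of $W$ transitions. Two of the $s+1$ boundary states coincide, so some consecutive groups form a cycle. This cycle increases no timer outside $U$ and expires no timer in $U$. By (INC) it increases no timer at all. Hence it is a $U$-stall.

Put $L=(|X|+1)sW$. By (T1) and (T3), a full period $(i,j)$ of $x$ satisfies $j-i\ge f(n_x(i))/B$. For $x\in U$ this lower bound tends to infinity. So all sufficiently late full periods of timers in $U$ satisfy $j-i>L$.

Take a sufficiently late full period $(i,j)$ of a timer in $U$, and consider $e_{i+1}\dots e_{i+L}$. No timer in $U$ expires twice in this factor, since the second expiry would end a late full period shorter than $L$. Split the factor into $|X|+1$ parts of length $sW$. One part expires no timer in $U$, and so it contains a $U$-stall. ∎

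### 5.2. From Patient Paths to Lassos

A *witness* is a triple $(u,v,U)$, where $u$ is a finite sequence of consecutive transitions from the initial state and $v$ is a cycle at its end, such that:

- $v$ contains an accepting transition, serves every obligation, restarts every timer, and increases exactly the timers in $U$;
- in $uv^\omega$, every full period $(i,j)$ of a timer in $U$ with $i>|u|$ contains a $U$-stall.

**Lemma 5.2.** *A timer system with a patient accepting path has a witness. For finite $\mathcal S$, the witness can be chosen with $|uv|\le2^{\mathrm{poly}(|\mathcal S|)}$, and the existence of a patient accepting path is decidable in polynomial space.*

*Proof.* A fair path lies in a finite subsystem, so we may assume that $\mathcal S$ is finite. For each $U\subseteq X$ we build a nondeterministic automaton $\mathcal A_U$ that follows a path of $\mathcal S$.

At a guessed position, $\mathcal A_U$ enters a checking phase. From then on it forbids increases of timers outside $U$, and it runs one monitor for each $x\in U$. A monitor has the modes *searching*, *inside*, and *done*, and it starts in *done*.

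- An expiry of $x$ is allowed only in mode *done*. Every restart of $x$ leads to *searching*.
- In mode *searching*, the monitor may guess that a stall begins. It then stores the current state and enters *inside*.
- In mode *inside*, it forbids all increases and all expiries of timers in $U$. It records the obligations served and the timers restarted. It enters *done* when the transitions read in this mode form a $U$-stall.

The automaton accepts if it reaches the checking phase and each of the following occurs infinitely often: an accepting transition, a service of each obligation, a restart of each timer, and an increase of each timer in $U$.

Thus $\mathcal A_U$ accepts exactly the patient accepting paths whose set of infinitely often increased timers is $U$. It is a generalized Büchi automaton with polynomially many acceptance conditions, and its states have polynomial length. If it is nonempty, it has an accepting lasso of length $2^{\mathrm{poly}(|\mathcal S|)}$. The loop lies in the checking phase, so the lasso gives a witness.

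Finally, we can guess $U$ and then guess the lasso one transition at a time. By Savitch's theorem, this gives a polynomial-space algorithm. ∎

### 5.3. From Lassos to Timely Runs

**Lemma 5.3.** *Let $f$ be moderate, let $(u,v,U)$ be a witness, and put $\ell=1+|u|+|v|$. There is a $B$-timely counterexample with all initial levels equal to 1 and with $B\le\ell^{O(1)}$, where the exponent depends only on $f$.*

*Proof.* Fix an integer $C$ with $f(2n)\le Cf(n)$ for all $n$. Put $M=f(1)\,C^{\lceil\log_2\ell\rceil}$. Then

$$f(\ell)\le M\qquad\text{and}\qquad f(\ell k)\le M f(k)\quad\text{for all }k\ge1. \tag{2}$$

*Construction.* Write $uv^\omega=e_1e_2\dots$. Suppose that $e_p$ lies in the $k$-th copy of $v$, and that some $U$-stall of length at most $|v|$ begins at position $p$. Choose one such stall $\sigma_p$, and insert $f(k)$ copies of it immediately before $e_p$. Do this for all such $p$.

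Each $\sigma_p$ is a cycle at the source of $e_p$, so the result is a path $\pi$. It is fair and accepting. Give its $i$-th transition the time stamp $Mi$.

Let *block $k$* be the $k$-th copy of $v$ together with its insertions. Its length is at most $|v|+|v|^2f(k)\le\ell^2f(k)$. Stalls increase no timer, so the levels obey the following bounds.

- In block $k$, each timer in $U$ has a level between $k$ and $\ell k$.
- Before block 1, all levels are at most $\ell$.
- Timers outside $U$ have level at most $\ell$ throughout.

*Constraint (T3).* A period that begins at a level at most $\ell$ lasts at least $M\ge f(\ell)$. It remains to consider a full period of a timer $x\in U$. Stalls do not expire $x$, so this period ends with an original transition $e_j$. Let $(i,j)$ be the corresponding period in $uv^\omega$.

A stall $\sigma_p$ with $i<p\le j$ cannot include $e_j$, which expires $x$. Hence it is a factor of $e_{i+1}\dots e_{j-1}$, and it does not restart $x$. So the insertions do not split the period, and in $\pi$ it still begins at the original position $i$.

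If $i\le|u|$, the level is at most $\ell$ and we are done. Otherwise $e_i$ lies in some block $k$, and $(i,j)$ contains a $U$-stall. This stall is shorter than $|v|$, because $v$ restarts $x$. Therefore at least $f(k)$ transitions were inserted into the period. By (2), it lasts at least $Mf(k)\ge f(\ell k)$, which is at least the timeout.

*Constraint (T1), and (T2) outside $U$.* Consider a factor of $\pi$ that fails to serve some obligation, or fails to restart some timer outside $U$. It contains no whole inserted copy of a stall. So it meets at most two such copies, one at each end. It also contains fewer than $|u|+|v|$ original transitions. Hence its length is less than $3\ell$, and these constraints hold whenever $B\ge3\ell M$.

*Constraint (T2) in $U$.* Every block restarts every timer. A period of $x\in U$ that begins in block $k$ therefore has length at most

$$\ell^2\bigl(f(k)+f(k+1)\bigr)\le2C\ell^2f(k),$$

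and its timeout is at least $f(k)$. A period that begins before block 1 has length at most $2\ell^2f(1)$, and its timeout is at least $f(1)$.

Hence the run is $B$-timely for $B=2C\ell^2M$. ∎

*Proof of Theorem 4.2.* One direction is Lemma 5.1. The other follows from Lemmas 5.2 and 5.3. ∎

*Proof of Theorem 4.3(1).* Membership in PSPACE follows from Theorem 4.2 and Lemma 5.2. The cutoff follows from the size bounds in Lemmas 5.2 and 5.3. Without timers and obligations, every path of a finite system underlies a timely run. So the problem includes LTL model checking, which is PSPACE-hard [17]. ∎

## 6. Detailed Proofs for the Undecidable Cases

We simulate counter machines. The difficulty is that timers can be compared only up to the unknown factor $B$, so no finite part of a run can be trusted.

We represent the number $k$ by a level whose logarithm is about $\lambda2^k$. Adding 1 then amounts to squaring the level, and errors by constant factors eventually become harmless. The main task is to force the squaring to begin.

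### 6.1. Programs over Timers

A *program* is a nondeterministic flowchart over the actions $\mathsf{skip}$, $\mathsf{open}(x)$, $\mathsf{close}(x)$, and $\mathsf{close}^+(x)$. We write programs as regular expressions and use the following abbreviations. Here $y$ and $z$ are two reserved timers.

$$
\begin{aligned}
\mathsf{idle}&=\mathsf{skip}^* &\qquad x[P]&=\mathsf{open}(x);\,P;\,\mathsf{close}(x)\\
\mathsf{up}(x)&=\mathsf{open}(x);\,\mathsf{idle};\,\mathsf{close}^+(x) & x\preceq x'&=x'\bigl[\,x[\mathsf{idle}];\,\mathsf{idle}\,\bigr]\\
\mathsf{rep}(P)&=z\bigl[\,(y[P;\,\mathsf{idle}])^+\,\bigr] & x\approx x'&=(x\preceq x');\,(x'\preceq x)
\end{aligned}
$$

A timer is *open* from an $\mathsf{open}$ action to the matching closing action. We never open a timer that is already open.

A program defines a finite timer system without obligations, in which each transition performs one action. A transition restarts all timers except those that are open both before and after it. The action $\mathsf{close}(x)$ expires $x$, and $\mathsf{close}^+(x)$ both expires and increases $x$. Hence (INC) holds. One may view this system as a single process that halts whenever a timer expires at an unexpected moment.

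In formulas, the name of a timer also denotes its current level.

**Lemma 6.1.** *In a $B$-timely run of a program, the following hold.*

1. *Whenever $x\preceq x'$ is executed, $f(x)\le Bf(x')$.*
2. *Whenever $\mathsf{rep}(P)$ is executed with $r$ iterations,*
$$\frac{f(z)}{3Bf(y)}\le r\le\frac{Bf(z)}{f(y)}.$$

*Proof.* An execution of $x[P]$ is a full period of $x$, so it lasts between $f(x)$ and $Bf(x)$. Point 1 follows because the period of $x$ lies inside that of $x'$.

In point 2, the period of $z$ consists of $r$ full periods of $y$ and $r+1$ single steps. Hence $rf(y)\le Bf(z)$ and $f(z)\le rBf(y)+(r+1)B\le3rBf(y)$. ∎

### 6.2. Forcing Repeated Squaring

A *tally* is a group of four timers $a,h,g,b$. Fix an integer $K\ge4$. The program $\mathsf{advance}$ of the tally consists of three lines.

$$
\begin{aligned}
&1.\quad \mathsf{up}(g)^*;\ \ g\approx b;\ \ \mathsf{up}(y)^*;\ \ \mathsf{up}(z)^*\\
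&2.\quad \mathsf{rep}\bigl(\mathsf{up}(a);\,\mathsf{up}(b)^K\bigr);\ \ a\approx g\\
&3.\quad \bigl(\mathsf{up}(h);\,\mathsf{up}(b)^K;\,\mathsf{rep}(\mathsf{up}(b))\bigr)^+;\ \ h\approx g
\end{aligned}
$$

Informally, $g$ keeps a copy of $b$. The timers $a$ and $h$ catch up with this copy, and $b$ gains roughly the product of the distances that they travel.

Fix a $B$-timely run that completes $\mathsf{advance}$ infinitely often, and in which the levels of the tally do not change between these executions. Number the executions from 0. Let $a_k,h_k,b_k$ be the levels before execution $k$. Let $\alpha_k\ge1$ be the number of iterations in line 2, and let $\beta_k\ge1$ be the number of iterations of the outer loop in line 3. Thus $\alpha_k=a_{k+1}-a_k$ and $\beta_k=h_{k+1}-h_k$.

We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors that depend only on $B$ and $f$, and not on $K$.

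The level of $g$ is constant in lines 2 and 3. So Lemma 6.1(1) gives

$$f(a_{k+1})\asymp f(b_k)\asymp f(h_{k+1}). \tag{3}$$

The levels of $y$ and $z$ are also constant in these lines. By Lemma 6.1(2), each $\mathsf{rep}$ in line 3 has $\asymp\alpha_k$ iterations. Together with (1) and (3), this yields a constant $D\ge1$, depending only on $B$ and $f$, such that

$$b_k/D\ \le\ a_{k+1},\,h_{k+1}\ \le\ Db_k, \tag{4}$$

$$b_{k+1}=b_k+K(\alpha_k+\beta_k)+\rho_k,\qquad \alpha_k\beta_k/D\le\rho_k\le D\alpha_k\beta_k. \tag{5}$$

Summing (5) gives $b_k\ge K(a_k+h_k-a_0-h_0)$. Both $a_k$ and $h_k$ tend to infinity, so

$$b_k\ge K\max(a_k,h_k)\quad\text{for all large }k. \tag{6}$$

Call $k$ *wide* if $b_k\ge2D\max(a_k,h_k)$. Inequality (6) does not imply this, because $K$ is fixed in advance while $D$ depends on the unknown $B$. The next lemma is the only place where we use that $f$ is not moderate.

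**Lemma 6.2.** *If $f$ is not moderate, then infinitely many $k$ are wide.*

*Proof.* Suppose not. By (4), for all large $k$,

$$b_{k+1}<2D\max(a_{k+1},h_{k+1})\le2D^2b_k.$$

By (5), it follows that $\alpha_k\beta_k\lesssim b_k$ for all large $k$. We show that $f(2m)\lesssim f(m)$ for all large $m$, which is a contradiction.

Let $m$ be large, and let $k$ be least with $b_k\ge2m$. Then $k$ is large, $b_{k-1}<2m$, and $b_k\lesssim m$. We obtain three facts:

- $\alpha_i\beta_i\lesssim m$ for $i\in\{k-1,k\}$;
- $a_{k-1},h_{k-1}<m/2$, by (6) and $K\ge4$;
- $f(2m)\lesssim f(a_{k+1})\asymp f(h_{k+1})$, by (3).

If $a_{k+1}\le m$ or $h_{k+1}\le m$, the third fact gives $f(2m)\lesssim f(m)$.

Otherwise, the second fact gives $\alpha_{k-1}+\alpha_k>m/2$ and $\beta_{k-1}+\beta_k>m/2$. Choose $i,i'\in\{k-1,k\}$ with $\alpha_i>m/4$ and $\beta_{i'}>m/4$. By the first fact, $\beta_i\lesssim1$ and $\alpha_{i'}\lesssim1$. Since $m$ is large, $i\ne i'$.

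So in each of the executions $k-1$ and $k$, one of $a$ and $h$ gains only boundedly many levels. By (F1), its timeout grows by a bounded factor. By (3), the timeouts of $a$ and $h$ agree up to a bounded factor before and after each of these executions. Hence both timeouts grow by a bounded factor, and

$$f(2m)\lesssim f(a_{k+1})\lesssim f(a_{k-1})\le f(m).\qquad∎$$

**Lemma 6.3.** *If infinitely many $k$ are wide, then there is a real $\lambda>0$ such that $\log_2b_k=\lambda2^k+O(1)$.*

*Proof.* If $k$ is wide, then (4) gives

$$\alpha_k,\beta_k\ \ge\ b_k/(2D). \tag{7}$$

By (5), it follows that $b_{k+1}\ge b_k^2/(4D^3)$. If also $b_k\ge8D^5$, then

$$b_{k+1}\ge2D^2b_k\ge2D\max(a_{k+1},h_{k+1}),$$

so $k+1$ is wide. Since $b_k\to\infty$, all large $k$ are wide and satisfy (7).

In the other direction, $\alpha_k,\beta_k\le Db_k$. So (5) gives $b_{k+1}\le(1+2KD+D^3)\,b_k^2$. Hence there is a constant $A$ with

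$$|\log_2b_{k+1}-2\log_2b_k|\le A\quad\text{for all large }k.$$

Divide by $2^{k+1}$ and sum. The sequence $2^{-k}\log_2b_k$ converges to some $\lambda$, and $|\log_2b_k-\lambda2^k|\le A$ for all large $k$. Finally, $\lambda>0$ because $b_k\to\infty$. ∎

### 6.3. Simulating Counter Machines

We use the following $\Sigma^1_1$-complete problem [16, Chapter 16]. Given an index of a recursively enumerable relation $R\subseteq\mathbb N^2$, decide whether $R$ has an *infinite chain*, that is, a sequence $m_0,m_1,\dots$ with $(m_i,m_{i+1})\in R$ for all $i$. The existence of an infinite branch in a recursive tree is a special case.

Our counter machines are nondeterministic. They have increments, decrements that block at zero, and zero tests that block at nonzero values. A fixed number $d$ of counters suffices to simulate Turing machines [15]. So from $R$ we can compute a machine $\mathcal M_R$ that guesses a value for its first counter and then repeats the following *round*.

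1. Increment and then decrement each counter.
2. Test that all counters except the first are zero. Let $m$ be the value of the first.
3. Guess $m'$, and run a procedure that terminates if and only if $(m,m')\in R$.
4. Empty the first counter and test it for zero. Move $m'$ into it, and empty the other counters.

If $R$ has an infinite chain, then $\mathcal M_R$ can complete infinitely many rounds from the configuration with all counters zero. Conversely, if $\mathcal M_R$ completes infinitely many rounds from *any* configuration, then $R$ has an infinite chain.

We translate $\mathcal M_R$ into a program $\mathcal S_R$. Each counter gets two tallies, one for its increments and one for its decrements. Write $\mathsf{advance},b$ for the first tally and $\mathsf{advance}',b'$ for the second. The program begins by executing $\mathsf{up}$ once on the $b$-timer of every tally. Instructions are translated as follows.

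| Instruction | Program |
|---|---|
| increment | $\mathsf{advance}$ |
| decrement | $\mathsf{advance}';\ b'\preceq b$ |
| zero test | $b\approx b'$ |

Each round ends with an accepting $\mathsf{skip}$, and no other transition is accepting. The program has $8d+2$ timers.

**Lemma 6.4.** *Suppose that $\mathcal S_R$ has a counterexample in which every tally satisfies the conclusion of Lemma 6.3. Then $R$ has an infinite chain.*

*Proof.* The run completes infinitely many rounds. So every tally advances infinitely often, and every counter is tested for zero infinitely often.

Fix a counter, and let $\lambda,\lambda'$ be the constants of its two tallies. After $k$ increments and $k'$ decrements, define

$$w=k-k'+\log_2(\lambda/\lambda').$$

An increment adds 1 to $w$, and a decrement subtracts 1.

Whenever $b'\preceq b$ is executed, Lemma 6.1 and (1) give $\log_2b'\le\log_2b+O(1)$. That is, $\lambda'2^{k'}\le\lambda2^k+O(1)$. Since $k\to\infty$ along the run, we get $w\ge-o(1)$ at these tests. Symmetrically, $w\le o(1)$ at the tests $b\preceq b'$.

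Hence $w\to0$ along the zero tests. As $k-k'$ is an integer, the constant $\log_2(\lambda/\lambda')$ must be an integer. So $w$ is always an integer. From some point on, therefore, $w=0$ at every zero test and $w\ge0$ after every decrement. In particular, $w$ is eventually nonnegative.

This holds for all counters. So from some point on, the values $w$ form an exact computation of $\mathcal M_R$ with infinitely many rounds. ∎

**Lemma 6.5.** *If $R$ has an infinite chain, then $\mathcal S_R$ has a $c$-timely counterexample. This holds for every back-off function with constant $c$, and for every $K$.*

*Proof.* We follow a computation of $\mathcal M_R$ with infinitely many rounds. All initial levels are 1, and $t_i=i$.

*Levels.* After the initialization, every tally has $a=h=g=1$ and $b=2$. We maintain $a=h<b$ and $g\le b$ between executions of $\mathsf{advance}$.

At the start of an execution, put $r=b-a$. Raise $g$ to $b$, and let each $\mathsf{rep}$ and the outer loop of line 3 iterate exactly $r$ times. Then $a$ and $h$ reach the old value of $b$, and $b$ gains $2Kr+r^2$. All tests inside $\mathsf{advance}$ compare equal levels.

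In every tally, $b$ runs through the same strictly increasing sequence. Since we follow an exact computation, every test $x\preceq x'$ in the program is executed with $x\le x'$.

*Durations.* Let each $\mathsf{up}(x)$ and each $x[\mathsf{idle}]$ last exactly $f(x)$. Let the outer period of each test $x\preceq x'$ last $f(x')+2$. This is possible because $f(x)\le f(x')$, and the duration is at most $cf(x')$ because $c\ge3$.

It remains to choose the levels of $y$ and $z$ in line 1. The bodies of the $\mathsf{rep}$ constructs do not involve these timers. So the lengths of the finitely many executions of these bodies in the current $\mathsf{advance}$ are already determined. Raise $y$ until $f(y)$ exceeds all these lengths and is at least $f(z)$. Pad each $y[P;\mathsf{idle}]$ so that it lasts exactly $f(y)$. Then every $\mathsf{rep}$ in this execution lasts exactly

$$\tau=r\,(f(y)+1)+1.$$

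Raise $z$ to the largest level with $f(z)\le\tau$. By (F1), we have $f(z)\le\tau<cf(z)$.

All remaining periods last one time unit and are not full. Hence (T1)–(T3) hold with $B=c$. ∎

*Proof of Theorem 4.3(2).* Take $K=4$. By Lemmas 6.2–6.5, $\mathcal S_R$ has a counterexample if and only if $R$ has an infinite chain. So correctness is $\Pi^1_1$-hard. If $f$ is computable, being a counterexample is an arithmetical property of an infinite sequence. Hence correctness is in $\Pi^1_1$. ∎

*Proof of Theorem 4.4.* (1) Now $B$ is fixed, and hence so is $D$. Choose $K\ge\max(4,2D)$. By (6), all large $k$ are wide, so Lemma 6.2 is not needed. Lemmas 6.3–6.5 give the reduction, since a $c$-timely run is $B$-timely.

(2) Take $K=4$, and begin $\mathsf{advance}$ by resetting the levels of $a$ and $h$ to 1. Formulas (3)–(5) still hold, now with $\alpha_k=a_{k+1}-1$ and $\beta_k=h_{k+1}-1$. Since $b_k\to\infty$, formula (4) gives (7) for all large $k$. The estimates in the proof of Lemma 6.3 then give its conclusion, and Lemma 6.4 applies. The proof of Lemma 6.5 goes through with $r=b-1$. ∎

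## 7. Verification for Any Number of Processes

We now add the number $N$ of processes as a parameter. Following the idea of [19], we consider algorithms that treat each peer separately.

In a *point-to-point algorithm with timers*, process $p$ runs one copy $(p,q)$ of a fixed finite-state *agent* for every other process $q$. This agent owns finitely many timers, each of which must expire between any two of its increases. It communicates only with the agent $(q,p)$. Buffers are sets of messages over a finite alphabet, so identical messages in transit are merged.

When a process takes a step, each of its agents moves once. In a move, an agent may be handed any subset of its incoming messages and the expiries of any of its running timers. It has a response to every such input. Crashes and obligations are as in Section 3.4.

Let $\psi(p,q)$ be an LTL formula over the crash status of $p$ and $q$ and the states of the agents $(p,q)$ and $(q,p)$.

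**Corollary 7.1.** *Let $f$ be a moderate back-off function. Given a point-to-point algorithm with timers and a formula $\psi$, one can decide in polynomial space whether $\bigwedge_{p\ne q}\psi(p,q)$ holds for all $N\ge2$, all time bounds, all GST, and all initial levels.*

*Proof.* We use the projection argument of [19]. Restricting a timely run to two processes $p$ and $q$ gives a timely run of the two-process instance, with the same time stamps and the same truth value of $\psi(p,q)$.

Conversely, extend a $B$-timely run of two processes by letting all other processes crash in the first transition. Agents that face a crashed peer receive no messages. Let each of their running timers expire at the first step of its owner at which the timeout has elapsed. The extended run is $2B$-timely.

So it suffices to consider $N=2$. This instance is a finite timer system with a description of polynomial size. Theorem 4.3(1) and Remark 3.4 apply. ∎

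## 8. Related work

### 8.1. Verification under partial synchrony

The closest work is that of Tran, Konnov, and Widder [19]. It provides the question studied here and the cutoff argument used in Section 7. To our knowledge, no decision procedure for liveness with growing timeouts under unknown bounds was known before.

Liveness of particular protocols has been proved by hand, for example by Bravo, Chockler, and Gotsman [7], and with verification frameworks such as Shipwright [14]. Such proofs often separate the timeouts that grow forever from those that stabilize; see [7, 11]. Lemma 5.1 builds on this familiar step.

Bertrand, Ghorpade, and Rubin [4] give a sound and complete reduction for round-based algorithms in the asynchronous model. Constantinescu et al. [12] compare the GST model with the model of unknown bounds, in terms of which properties can be achieved. Remark 3.4 is a version of the folklore direction of that comparison.

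### 8.2. Unknown bounds in automata theory

Alur and Henzinger [2] introduced finitary fairness, in which fairness holds with an unknown bound. Without timers, Theorem 4.2 reduces to the known fact that ordinary and finitary fairness agree for finite-state verification.

The $\omega BS$-automata of Bojańczyk and Colcombet [5] require some quantities to stay bounded and others to diverge. The idea of pumping loops more and more often comes from that setting. These automata do not compare two diverging quantities, which (T2) and (T3) do. Asymptotic conditions are also used to obtain exact computations in the undecidability proof for MSO+U [6], through a different encoding.

Parametric timed automata [3, 18] have exact clocks and parameters that remain fixed during a run. Automata with timers [8] have constant timeouts. Reductions from recurring computations of counter machines are a standard source of $\Pi^1_1$-hardness for timed systems [1]. There, exact clocks copy the counter values. Our model has no exact clocks, and Lemmas 6.2 and 6.3 take their place.

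## 9. Conclusion

For finite timer systems and back-off functions satisfying (F1) and (F2), verification for all time bounds is decidable exactly when $f(2n)=O(f(n))$. In that case it has the same complexity as untimed model checking. This gives a two-sided answer, within our model, to the conjecture of [19]. With moderate back-off, no invariants about time have to be supplied. With any other back-off function, no method based on arithmetic invariants covers all correct systems. A designer who uses exponential back-off can still check the additive variant, since a positive answer transfers by Corollary 4.5.

The decision procedure does not cover unbounded round numbers, which occur in Tendermint and PBFT. For unbounded buffers, we prove the time-free characterization but give no decision procedure. Both extensions are natural next steps, as is the search for restricted forms of resetting timeouts that avoid Theorem 4.4.
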